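# The Size of Inductive Reachability Witnesses: A Dichotomy for Linearizable Loops

Claude

*Autonomous unpublished manuscript*

An inductive reachability witness proves that a program reaches a target by means of an inductive set and a ranking function. Its appeal is that one small witness can stand for an arbitrarily long run. We determine how large such witnesses must be for deterministic single loops over the reals with a *linearizable* update, i.e. a polynomial map whose iterates have bounded degree. This includes all affine and solvable updates. The guard and the exit conditions are arbitrary semialgebraic sets. Let $w(N)$ be the least total degree of a semialgebraic witness for the exit that is taken, in the worst case over all inputs that stop within $N$ iterations. We prove that either $w$ is bounded, and then one witness per exit covers every input taking that exit, or $w(N)=\Theta(N^{1/\kappa})$ for an integer $\kappa$ between 1 and the number of variables. In the second case there are arbitrarily long runs on which no witness beats interpolation of the run by more than a constant factor, even with disjunctions and lexicographic ranks.

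On the algorithmic side, we remove the need for a ranking template for the same loops. A semialgebraic ranking function exists if and only if the orbits of the update violate the guard with a frequency bounded away from zero. No well-founded order definable in an o-minimal structure proves termination of any further loop in this class. For algebraic coefficients, the criterion is decidable and the ranking function is computable.

## 1 INTRODUCTION

***Reachability Witnesses.*** The direct way to show that a program reaches an error is to exhibit a run, which is expensive when all such runs are long. Asadi, Chatterjee, Fu, Goharshady and Mahdavi [2020] introduced *Inductive Reachability Witnesses* (IRWs) as an alternative. An IRW is a set of states that execution need not leave before the target, together with a ranking function that forces progress. They synthesize polynomial IRWs from templates with $k$ inequalities of degree $d$. For fixed $d$ and $k$, the resulting constraint system is independent of the length of the run, and this let them solve instances on which leading model checkers time out.

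Their completeness theorems leave open how large the template must be. The general theorem uses the run itself as the witness, and the synthesis theorems assume that a witness fitting the template exists. Whether the method escapes the length of the run therefore depends on the size of the smallest witness.

***Previous Works on Templates.*** Constraint-based methods search for a certificate of a prescribed shape [Colón et al. 2003; Podelski and Rybalchenko 2004]. Once the bound on the shape is dropped, the existence question can be undecidable, as for polyhedral invariants [Monniaux 2026]. It can also be decidable, as for multiphase-linear ranking functions of affine loops [Genaim 2026].

***Previous Works on Complete Ranking Functions.*** Complete classes of ranking functions are known for compact guards [Neumann et al. 2020] and for loops given by a conjunction of linear constraints [Karimov et al. 2026]. In both settings, every terminating loop has a semialgebraic ranking argument. For general polynomial guards this is false (Example 2).

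***Our Focus.*** We study deterministic loops over the reals with a linearizable update, a semialgebraic guard and finitely many semialgebraic exits. We ask two questions. How does the size of the smallest witness grow with the length of the run? Can the existence of a ranking function be decided with no bound on its degree or shape?

***Our Approach.*** The iterates of the update lie in a commutative Lie group. A dimension count shows that a set of low degree containing many consecutive states of a run also contains a group neighborhood of one of them, of uniform size. We use this fact twice. First, nearby long runs must take the same exit, which forces the exact preconditions of the exits to be semialgebraic. Second, if exits are rare, the neighborhood contains the start of another long run of lower rank, which gives an infinite descent.

***Our Contributions.*** For the loops above we prove the following.

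- *A dichotomy with matching bounds* (Theorem 1). The worst-case witness size, over all inputs and exits, is either $O(1)$ or $\Theta(N^{1/\kappa})$ for an integer $\kappa\ge1$. In the second case, a polynomial template with a fixed number of inequalities needs $\Omega(N)$ unknown coefficients, as many as unrolling the loop.
- *A characterization and a decision procedure* (Theorem 2). A semialgebraic ranking function exists exactly when the exit frequency is bounded away from zero. This is decidable for algebraic coefficients. Lexicographic orders, exponentials and logarithms add no power.
- *Witness synthesis without a ranking template* (Corollary 1). For flat, possibly non-deterministic systems with linearizable cycles, only the inductive set needs a template.

***Novelty and Scope.*** To our knowledge, neither the classification of witness sizes nor the decidability result was known, even for affine updates. The dichotomy concerns the worst case over real inputs, and it counts degrees rather than bits. In its bounded case the witness is semialgebraic and need not fit a polynomial template. We do not decide in general which case holds: this is at least as hard as the Skolem Problem (Remark 2).

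## 2 LOOPS AND THEIR WITNESSES

***Complexity of Sets.*** The *complexity* of a semialgebraic set is the least $D$ such that the set is a Boolean combination of sign conditions on polynomials $P_1,\dots,P_k$ with $\sum_j\deg P_j\le D$. Coefficients are arbitrary reals, except in algorithmic statements.

***Loops.*** A *loop* consists of a polynomial map $F:\mathbb R^r\to\mathbb R^r$ and a partition of $\mathbb R^r$ into semialgebraic sets $X,T_1,\dots,T_q$. It represents the program

$$\textbf{while } x\in X:\quad x:=F(x).$$

We call $X$ the *guard* and the $T_i$ the *exits*. The *running time* of $x$ is $\tau(x)=\min\{n\ge0\mid F^n(x)\notin X\}$, possibly $\infty$. The *outcome* $\mathrm{out}(x)$ is $i$ if $F^{\tau(x)}(x)\in T_i$, and $\infty$ if $\tau(x)=\infty$. Let $R_i=\{x\mid \mathrm{out}(x)=i\}$.

With $q=1$, this is the problem of whether an orbit reaches a target. With $q=2$, the exits can record whether a postcondition holds.

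***Linearizable Updates.*** The map $F$, and the loop, are *linearizable* if $\sup_n\deg F^n<\infty$. Such maps are also called locally finite [Furter and Maubach 2007]. They include affine maps. They also include solvable maps [Rodríguez-Carbonell and Kapur 2007], which update each block of variables by a linear map plus a polynomial in earlier blocks. Indeed, a solvable map does not increase a suitably weighted degree.

***Witnesses.*** A *witness* for $T_i$ is a semialgebraic set $Z\subseteq X\cup T_i$ with a semialgebraic function $f:Z\to[0,\infty)$ such that

$$y\in Z\cap X\ \Longrightarrow\ F(y)\in Z\ \text{ and }\ f(F(y))\le f(y)-1.$$

It is a witness *at* $x$ if $x\in Z$. Its *size* is the complexity of $\{(y,t)\mid y\in Z,\ f(y)\le t\}$.

This is an IRW of [Asadi et al. 2020] restricted to the loop head, with $Z=\mathbf T^\diamond$ and $\epsilon=1$. Their $(d,k)$-polynomial IRWs, where $Z$ is given by $k$ non-strict inequalities and $f$ is a polynomial, all of degree at most $d$, have size at most $d(k+1)$.

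For $\tau(x)<\infty$, let $w(x)$ be the least size of a witness at $x$. Define

$$w(N)=\sup\{w(x)\mid \tau(x)\le N\},$$

with $\sup\emptyset=0$.

***Ordered Witnesses.*** Our lower bounds hold for a more permissive notion. An *ordered witness* for $T_i$ is a set $Z\subseteq X\cup T_i$ with a transitive, well-founded relation $\prec$ on $Z$, such that $F(y)\in Z$ and $F(y)\prec y$ for all $y\in Z\cap X$. It has *size at most $D$* if every set ${\downarrow}y=\{y'\in Z\mid y'\prec y\}$ is semialgebraic of complexity at most $D$.

A witness gives an ordered witness of no larger size, with $y'\prec y$ iff $f(y')\le f(y)-1$. Lexicographic ranking functions give ordered witnesses too. Every ordered witness satisfies

$$Z\subseteq R_i,\qquad\text{and}\qquad F^j(y)\in{\downarrow}y\ \text{ for } y\in Z,\ 1\le j\le\tau(y).\tag{1}$$

***Exit Frequency.*** Keep applying $F$ even after the guard has failed, and set

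$$\mathrm{freq}(x)=\liminf_{n\to\infty}\tfrac1n\,\bigl|\{j<n\mid F^j(x)\notin X\}\bigr|.$$

## 3 MAIN RESULTS AND BASIC TOOLS

**Theorem 1** (Dichotomy, Proof in Section 5). *For every linearizable loop in $r$ variables, exactly one of the following holds.*

*(a) For every $i$ there is a witness for $T_i$ whose set is exactly $R_i$. In particular, $w(N)=O(1)$.*

*(b) There is an integer $1\le\kappa\le r$ with $w(N)=\Theta(N^{1/\kappa})$. The lower bound also holds for ordered witnesses. On the inputs that give the lower bound, it is matched up to a constant factor by a polynomial IRW with one inequality, whose set is the run itself.*

The implied constants depend on the loop. In case (b), a $(d,k)$-template that handles all runs of length at most $N$ has $d(k+1)=\Omega(N^{1/\kappa})$. For fixed $k$, it has at least $\binom{d+r}{r}=\Omega(N)$ unknowns.

**Theorem 2** (Ranking Functions, Proof in Section 4). *For a linearizable loop, the following are equivalent.*

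*(i) There is a semialgebraic $f:\mathbb R^r\to[0,\infty)$ with $f(F(x))\le f(x)-1$ for all $x\in X$.*

*(ii) There is a transitive, well-founded relation $\prec$ on $\mathbb R^r$, definable in some o-minimal expansion of the real field, with $F(x)\prec x$ for all $x\in X$.*

*(iii) $\inf_{x\in\mathbb R^r}\mathrm{freq}(x)>0$.*

*If $F$ and $X$ have real algebraic coefficients, these conditions are decidable, and $f$ is computable when it exists.*

***Mathematical Tools.*** We use the following published results.

- The real field has effective quantifier elimination, and the dimension of the members of a semialgebraic family is a semialgebraic, computable function of the parameter. A semialgebraic subset of $\mathbb R^r\times\mathbb R^n$ splits into finitely many semialgebraic cells whose fibers over $\mathbb R^r$ are connected or empty [Basu et al. 2006].
- In an o-minimal structure, each member of a definable family of subsets of $\mathbb R$ is a union of boundedly many points and intervals [van den Dries 1998]. Every o-minimal expansion of the real field stays o-minimal when $\exp$ and $\arctan$ are added [Speissegger 1999].
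- Let $\mathbb T$ be the unit circle in $\mathbb C$. If the coordinates of $\zeta\in\mathbb T^m$ are multiplicatively independent, then $(\zeta^n)_n$ is equidistributed for the Haar probability measure [Kuipers and Niederreiter 1974]. Hence for each $\delta>0$ there is $L$ such that any $L$ consecutive powers of $\zeta$ are $\delta$-dense.
- Let a domain over $\mathbb R$ of transcendence degree $\kappa$ be generated by a finite-dimensional space $U\ni1$. Let $U^D$ be the span of all products of $D$ elements of $U$. Then $\dim U^D=\Theta(D^\kappa)$, by Hilbert's theorem [Eisenbud 1995].
- A basis of the multiplicative relations among finitely many non-zero algebraic numbers is computable [Masser 1988].

***Closed Forms.*** Consider the connected commutative group

$$G=\mathbb T^m\times\mathbb R_{>0}^s\times\mathbb R,$$

with elements $g=(z,\rho,u)$, where the last coordinate is additive. We regard $\mathbb T^m$ as a subgroup. A *regular function* is a real-valued function on $G$ that is a finite complex linear combination of monomials $z^\alpha\rho^\beta u^l$, with $\alpha\in\mathbb Z^m$, $\beta\in\mathbb Z^s$ and $l\in\mathbb N$. Regular functions are analytic, so they form a domain. The next lemma packages the usual closed form of a linear recurrence.

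**Lemma 1** (Proof in Appendix A). *For linearizable $F$ there are an integer $p\ge1$, a group $G$ as above, an element $a=(\zeta,\lambda,1)\in G$, and a map $G\times\mathbb R^r\to\mathbb R^r$, written $g\cdot x$, with the following properties.*

*(i) The coordinates of $\zeta$ are multiplicatively independent, and so are those of $\lambda$. A regular function that vanishes at $a^n$ for all $n\ge1$ is zero.*

*(ii) The map is polynomial in $x$ with coefficients regular in $g$. In particular, it is semialgebraic.*

*(iii) $a^n\cdot x=F^{pn}(x)$ for $n\ge1$, $\ g\cdot F(x)=F(g\cdot x)$, and $h\cdot(g\cdot x)=(hg)\cdot x$.*

*All of these are computable when $F$ has algebraic coefficients.*

***Strata.*** Let $V$ be the span of $1$ and the coordinate polynomials of all $F^n$, $n\ge0$. It is finite-dimensional. The *type* of $x$ is the space of regular functions

$$V_x=\{g\mapsto v(g\cdot x)\mid v\in V\}.$$

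A *stratum* is the set of all states of one type $U$. Write $H_U(D)=\dim U^D$. If $x$ has type $U$ and $\deg P\le D$, then $g\mapsto P(g\cdot x)$ lies in $U^D$.

**Lemma 2** (Proof in Appendix A).

*(i) There are finitely many strata, and they are semialgebraic. The states $x$, $F(x)$ and $g\cdot x$ have the same type.*

*(ii) $H_U(D)=\Theta(D^\kappa)$, where $\kappa=\dim(G\cdot x)\le r$ for any $x$ of type $U$. We call $\kappa$ the orbit dimension of the stratum.*

*(iii) For $H=H_U(D)$, evaluation at $a,a^2,\dots,a^H$ is an isomorphism $U^D\to\mathbb R^H$.*

**Lemma 3** (Proof in Appendix A). *Consider a family of subsets of $[0,1]^n$ definable in an o-minimal expansion of the real field. For every $v>0$ there is $\varepsilon\in(0,1]$ such that each member of volume at least $v$ contains a closed axis-parallel cube of side $\varepsilon$.*

## 4 SYNTHESIS OF RANKING FUNCTIONS

### 4.1 The Asymptotic Regime

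***Leading Coefficients.*** Let $Y=\{y\mid\tau(y)<p\}$, and describe $Y$ by sign conditions on polynomials $P_1,\dots,P_k$. Expand

$$P_j(g\cdot x)=\sum_{(\beta,l)}c_{j,\beta,l}(z,x)\,\rho^\beta u^l$$

over a finite set of pairs $(\beta,l)$ independent of $j$ and $x$. The coefficients are real trigonometric polynomials in $z$. Order the pairs lexicographically by $(\lambda^\beta,l)$. This order is total by Lemma 1(i).

Fix $x$. Let $c_j^x$ be the coefficient of the largest pair whose coefficient is not identically zero in $z$, with $c_j^x=0$ if there is none. Define:

- $\Delta(x)\subseteq\mathbb T^m$, the union of the zero sets of the non-zero $c_j^x$. It is closed and has measure zero.
- $E(x)\subseteq\mathbb T^m$, the set of $z$ at which the signs of $c_1^x(z),\dots,c_k^x(z)$ satisfy the description of $Y$.
- $\nu(x)$, the measure of $E(x)$.

Both $\Delta(x)$ and $E(x)$ form semialgebraic families. Membership in $E(x)$ is locally constant outside $\Delta(x)$.

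***Late Regions.*** Let $J$ be the set of differences $\beta-\beta'$ between our pairs with $\lambda^{\beta-\beta'}>1$. Let $M$ be an integer exceeding every exponent $l$. For $t\ge1$, define the semialgebraic set

$$Q_t=\{(z,\rho,u)\in G\mid u\ge t,\ \ \rho^\gamma\ge u^M\text{ for all }\gamma\in J\}.$$

These sets decrease with $t$ and are invariant under $\mathbb T^m$. They are analogous to the trajectory cones of [Almagor et al. 2018].

**Lemma 4.**

*(i) Each $Q_t$ contains $a^n$ for all large $n$. There is $t_0\ge1$ with $aQ_t\subseteq Q_{t+1}$ for all $t\ge t_0$.*

*(ii) For each $x$ and each compact $C\subseteq\mathbb T^m\setminus\Delta(x)$, there is $t\ge t_0$ such that every $g=(z,\rho,u)\in Q_t$ with $z\in C$ satisfies $g\cdot x\in Y\iff z\in E(x)$.*

*(iii) $\nu(x)/p\le\mathrm{freq}(x)\le\nu(x)$.*

PROOF. (i) Exponentials outgrow polynomials, which gives the first claim. For the second, choose $t_0$ with $(1+1/t_0)^M\le\lambda^\gamma$ for all $\gamma\in J$.

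(ii) On $Q_t$, the monomial of a smaller pair is at most $1/t$ times that of a larger pair. On $C$, each non-zero $c_j^x$ is bounded away from zero and all coefficients are bounded. So for large $t$, each $P_j(g\cdot x)$ has the sign of $c_j^x(z)$.

(iii) Approximate the open sets $E(x)\setminus\Delta(x)$ and $\mathbb T^m\setminus(E(x)\cup\Delta(x))$ from inside by finite unions of closed boxes. By (i), (ii) and equidistribution, the set of $n$ with $F^{pn}(x)\in Y$ has density $\nu(x)$. For these $n$, the guard fails at between $1$ and $p$ of the times $pn,\dots,pn+p-1$. For other $n$, it fails at none of them. □

The next lemma says that long runs are plentiful when exits are rare.

**Lemma 5.** *Let $H\ge1$ be an integer and $0<\eta\le1$. If $\nu(x)<\eta/H$, there is a non-empty set $\Gamma\subseteq G\cdot x$ such that:*

*(i) every $y\in\Gamma$ has $\tau(y)\ge pH$;*

*(ii) if $y\in\Gamma$ and $\tau(y)\ge pH+p$, then $F^p(y)\in\Gamma$;*

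*(iii) for every $y\in\Gamma$, $n\ge0$ and $C\subseteq\mathbb T^m$ of measure at least $\eta$, some $z\in C$ has $(za^n)\cdot y\in\Gamma$.*

PROOF. Choose a compact $C_0\subseteq\mathbb T^m\setminus(E(x)\cup\Delta(x))$ whose complement has measure less than $\eta/H$. Take $t$ from Lemma 4(ii), and put

$$\Gamma=\{g\cdot x\mid g\in Q_t,\ \tau(g\cdot x)\ge pH\}.$$

Then (i) holds, and (ii) follows from $aQ_t\subseteq Q_t$.

Fix $g\in Q_t$. For all $z$ outside a set of measure less than $\eta$, the torus coordinates of $a^jzg$, $0\le j<H$, all lie in $C_0$. For such $z$, none of the states $(a^jzg)\cdot x$ is in $Y$, so $(zg)\cdot x\in\Gamma$. Thus $\Gamma\neq\emptyset$. Applying this to $a^ng$, where $y=g\cdot x$, gives (iii). □

### 4.2 Proof of Theorem 2

***Overview.*** We add a fourth condition, which is a first-order sentence over the real field:

$$\exists\delta>0\ \ \forall x\ \ \exists z_0\in\mathbb T^m\ \ \exists t\ge t_0\ \ \forall g=(z,\rho,u)\in Q_t:\quad \|z-z_0\|\le\delta\ \Rightarrow\ g\cdot x\in Y.\tag{2}$$

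Clearly (i) implies (ii). We show (ii) ⇒ (iii) ⇒ (2) ⇒ (i). Let $e:[0,1]^m\to\mathbb T^m$ be the usual measure-preserving parametrization. We work in an o-minimal structure in which $\exp$ and $e$ are definable, as well as $\prec$ when it is given.

***Step 1. From an order to frequent exits.*** Assume (ii). For $y\in\mathbb R^r$ and real $h>0$, put

$$W_{y,h}=\{(\theta,\xi)\in[0,1]^m\times[0,1]\mid (e(\theta),\lambda^{\xi h},\xi h)\cdot y\prec y\}.$$

This is a definable family. By Lemma 3, there is $\varepsilon>0$ such that every $W_{y,h}$ or its complement contains a cube of side $\varepsilon$.

Choose $L$ such that any $L$ consecutive powers of $\zeta$ meet the image of every cube of side $\varepsilon$ in $[0,1]^m$. Fix an integer $H\ge(L+1)/\varepsilon$. Then every cube of side $\varepsilon$ in $[0,1]^{m+1}$ contains a point $(\theta,n/H)$ with $1\le n\le H$ and $e(\theta)=\zeta^n$.

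Suppose $\tau(y)\ge pH$. By transitivity, $a^n\cdot y\prec y$ for $1\le n\le H$, so all these points lie in $W_{y,H}$. Hence it is $W_{y,H}$, and not its complement, that contains a cube. Slicing the cube gives an integer $n$ and a set $C\subseteq\mathbb T^m$ of measure $\eta:=\varepsilon^m$ with

$$(za^n)\cdot y\prec y\qquad\text{for all }z\in C.$$

If some $x$ had $\nu(x)<\eta/H$, Lemma 5 would give a non-empty set $\Gamma$ with no $\prec$-minimal element. So $\nu\ge\eta/H$ everywhere, and (iii) follows from Lemma 4(iii).

***Step 2. From frequent exits to the sentence.*** Assume (iii). By Lemma 4(iii), the sets $E(x)\setminus\Delta(x)$ have measure bounded away from zero. By Lemma 3, each contains a closed ball of $\mathbb T^m$ whose radius $\delta>0$ is independent of $x$. Lemma 4(ii), applied to this ball, gives (2).

***Step 3. From the sentence to a ranking function.*** Assume (2), and choose $L$ such that $1,\zeta,\dots,\zeta^{L-1}$ are $\delta$-dense. Given $x$, take $z_0$ and $t$ from (2). For each $g\in Q_t$, some $a^ng$ with $0\le n<L$ has torus coordinate within $\delta$ of $z_0$. This element lies in $Q_t$, so $\tau(g\cdot x)<pL$. Therefore the semialgebraic function

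$$\sigma(x)=\inf\{t\ge t_0\mid \tau(g\cdot x)<pL\text{ for all }g\in Q_t\}$$

is finite everywhere. Every $t>\sigma(x)$ belongs to the displayed set. Fix $n_1\ge1$ with $a^{n_1}\in Q_{t_0+1}$, and let $L_1=p(n_1+L)$. There are two cases.

- If $\sigma(x)<t_0+1$, then $\tau(F^{pn_1}(x))<pL$, so $\tau(x)<L_1$.
- If $\sigma(x)\ge t_0+1$, take $t>\sigma(x)$ and $g\in Q_{t-1}$. Then $g\cdot F^p(x)=(ag)\cdot x$ and $ag\in Q_t$. Hence $\sigma(F^p(x))\le\sigma(x)-1$.

Define

$$f(x)=\begin{cases}\tau(x)&\text{if }\tau(x)<L_1,\\ L_1+\sum_{j=0}^{p-1}\sigma(F^j(x))&\text{otherwise.}\end{cases}$$

This function is semialgebraic and non-negative. Let $x\in X$. If $\tau(x)\le L_1$, then $f(F(x))=\tau(x)-1\le f(x)-1$. Otherwise $f(x)-f(F(x))=\sigma(x)-\sigma(F^p(x))\ge1$. This proves (i).

***Step 4. The algorithm.*** Compute the data of Lemma 1, then $Y$, $Q_t$ and an integer $t_0$. Decide (2) by quantifier elimination. If it holds, try $L=1,2,\dots$ until $\sigma$ is finite everywhere, which is a first-order test. Find $n_1$ by search and output $f$. □

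### 4.3 Witnesses for Flat Systems

Consider a transition system as in [Asadi et al. 2020], with semialgebraic guards and polynomial updates. It is *flat* if each strongly connected component of its transition graph is a simple cycle or a single location without a self-loop.

Given a target $\mathbf T$, call a set $Z$ of states *rankable* if some transitive, well-founded relation, definable in an o-minimal expansion of the real field, gives every state of $Z\setminus\mathbf T$ a smaller successor in $Z$. In the universal variant, all successors must be smaller and lie in $Z$.

**Corollary 1** (Proof in Appendix B). *Take a flat system in which the composed update of each cycle is linearizable, a semialgebraic target, and a semialgebraic family $(Z_c)$ of sets of states, all given with algebraic coefficients. The set of parameters $c$ for which $Z_c$ is rankable is semialgebraic and computable. For these $c$, a lexicographic rank with two semialgebraic components suffices. The same holds in the universal variant.*

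In particular, one can decide whether some instance of a set template is rankable and contains an initial state.

## 5 THE SIZE OF WITNESSES

### 5.1 Interpolating a Run

**Lemma 6.** *Let $\tau(x)=N<\infty$. There is a polynomial IRW at $x$ with one inequality, whose set is the run of $x$, of size $O(1+N)$. If the stratum of $x$ has orbit dimension $\kappa\ge1$, there is one of size $O(1+N^{1/\kappa})$. The constants depend only on $F$.*

PROOF. The states $x_n=F^n(x)$, $0\le n\le N$, are distinct, since the run terminates. Suppose polynomials $L_0,\dots,L_N$ of degree at most $d$ satisfy $L_j(x_n)=1$ for $j=n$ and $L_j(x_n)=0$ otherwise. Put

$$P(y)=\Bigl(1-\sum_jL_j(y)\Bigr)^2+\sum_jL_j(y)^2\,\|y-x_j\|^2,\qquad f=\sum_j(N-j)L_j.$$

The polynomial $P\ge0$ vanishes on the run. Conversely, if $P(y)=0$, then some $L_j(y)\ne0$, so $y=x_j$. Hence $(\{-P\ge0\},f)$ is a witness of size $O(1+d)$. Products of affine functions give such $L_j$ with $d=N$.

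For the second bound, let $U$ be the type of $x$. Take the least $D\ge1$ with $H_U(D)\ge N+1$, so that $D=O(1+N^{1/\kappa})$. Let $\mathrm{ev}_n$ be evaluation at $F^n(x)$ on $V^D$, the span of products of $D$ elements of $V$.

The space $V^D$ is closed under composition with $F$. So once some $\mathrm{ev}_n$ lies in the span of the earlier ones, all later ones lie in that span too. By Lemma 2(iii), the span of all $\mathrm{ev}_n$ has dimension at least $H_U(D)$. Hence $\mathrm{ev}_0,\dots,\mathrm{ev}_N$ are independent. The $L_j$ can therefore be chosen in $V^D$, whose elements have degree $O(D)$. □

### 5.2 From One Run Length to All Run Lengths

**Lemma 7** (Thickening). *Fix a type $U$ and $D\ge1$, and let $H=H_U(D)$. There is an open neighborhood $B=B^{-1}$ of the identity in $G$ with the following property. If $y$ has type $U$, and a set $W$ of complexity at most $D$ contains $a\cdot y,\dots,a^H\cdot y$, then $(a^nB)\cdot y\subseteq W$ for some $1\le n\le H$.*

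PROOF. By Lemma 2(iii), $\|\varphi\|=\max_{1\le n\le H}|\varphi(a^n)|$ is a norm on $U^D$. The unit sphere of this finite-dimensional space is equicontinuous at each point. So there is a connected open neighborhood $B=B^{-1}$ of the identity with

$$|\varphi(a^nb)-\varphi(a^n)|<\|\varphi\|\qquad\text{for all }0\ne\varphi\in U^D,\ b\in B,\ 1\le n\le H.$$

Describe $W$ by polynomials $P_j$ of total degree at most $D$. Let $\varphi$ be the product of those functions $g\mapsto P_j(g\cdot y)$ that are not identically zero. Then $0\ne\varphi\in U^D$.

Choose $n$ with $|\varphi(a^n)|=\|\varphi\|$. The function $\varphi$ has no zero on the connected set $a^nB$, so every $P_j(g\cdot y)$ has constant sign there. Since $a^n\cdot y\in W$, the claim follows. □

Call a stratum $S$ *tame* if for every $i$ there is a witness for $T_i$ whose set is $R_i\cap S$. The following theorem is the core of the dichotomy. It says that a constant-factor saving over interpolation, at a single scale, already forces a witness for runs of every length.

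**Theorem 3** (Bootstrapping). *Let $S$ be a stratum of type $U$ of a linearizable loop. Let $D\ge1$ and $H=H_U(D)$. If every $x\in S$ with $\tau(x)<pH+p$ has an ordered witness of size at most $D$, then $S$ is tame.*

PROOF. Take $B$ from Lemma 7. Define the semialgebraic set

$$\Omega=\{(x,g)\in S\times G\mid\tau(g\cdot x)\ge pH\},$$

and write $\Omega_x$ for its fiber over $x$.

***Step 1. The outcome of $g\cdot x$ is locally constant on $\Omega_x$.*** Let $g,g'\in\Omega_x$ with $g'=bg$ and $b\in B$. If both running times are infinite, the outcomes agree. Otherwise, since $B=B^{-1}$, we may assume that $\tau(g\cdot x)$ is finite and at most $\tau(g'\cdot x)$.

Multiplying $g$ and $g'$ by $a$ lowers both running times by $p$ and preserves both outcomes. So we may further assume that $y=g\cdot x$ satisfies $pH\le\tau(y)<pH+p$, while still $\tau(g'\cdot x)\ge\tau(y)$.

By hypothesis, $y$ has an ordered witness of size at most $D$. By (1), the set ${\downarrow}y$ contains $a\cdot y,\dots,a^H\cdot y$. Lemma 7 gives $n\le H$ with

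$$F^{pn}(g'\cdot x)=(a^nb)\cdot y\in{\downarrow}y\subseteq R_{\mathrm{out}(y)}.$$

Since $\tau(g'\cdot x)\ge pn$, it follows that $\mathrm{out}(g'\cdot x)=\mathrm{out}(y)$.

***Step 2. Each $R_i\cap S$ is semialgebraic.*** Split $\Omega$ into semialgebraic cells $C_1,\dots,C_K$ whose fibers $C_j(x)$ are connected or empty. By Step 1, $\mathrm{out}(g\cdot x)$ is constant on each fiber. For $x\in S$, define a labeled graph on $\{1,\dots,K\}$ as follows.

- There is an edge $j\to j'$ if some $g\in C_j(x)$ has $ag\in C_{j'}(x)$.
- The vertex $j$ is *$i$-final* if some $g\in C_j(x)$ has $\tau(g\cdot x)<pH+p$ and $\mathrm{out}(g\cdot x)=i$.

Each of these conditions is semialgebraic in $x$, because it involves boundedly many iterations. Edges join fibers with the same outcome.

Let $\tau(x)\ge pH+p$. Then $a$ lies in some $C_{j_0}(x)$, and $\mathrm{out}(x)=\mathrm{out}(a\cdot x)$. If a path leads from $j_0$ to an $i$-final vertex, then $x\in R_i$. Conversely, if $x\in R_i$, the elements $a,a^2,\dots$ trace such a path, ending when the remaining running time drops below $pH+p$.

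Reachability in a graph on $K$ vertices is a Boolean combination of its edge conditions. So $R_i\cap S$ is semialgebraic on $\{\tau\ge pH+p\}$. On $\{\tau<pH+p\}$, it is semialgebraic by unrolling.

***Step 3. There is a ranking function.*** Consider the loop with update $F$ and guard

$$X'=X\cap S\cap(R_1\cup\dots\cup R_q),$$

which is semialgebraic by Step 2. Primes will refer to this loop. We have $\tau'=\tau<\infty$ on $X'$, and $\tau'=0$ elsewhere. An orbit starting outside $S$ never meets $S$, so $\mathrm{freq}'=1$ outside $S$.

Let $\eta>0$ be the measure of $B\cap\mathbb T^m$. Suppose that some $x\in S$ has $\nu'(x)<\eta/H$, and take $\Gamma\subseteq G\cdot x\subseteq S$ from Lemma 5 for the primed loop. Then $\Gamma\subseteq X'$. By Lemma 5(ii), some $y_0\in\Gamma$ has $\tau(y_0)<pH+p$. Let $(Z,\prec)$ be an ordered witness at $y_0$ of size at most $D$.

Take any $y\in\Gamma\cap Z$. Since $\tau(y)\ge pH$, Lemma 7 applies to ${\downarrow}y$. It gives $n$ with $(za^n)\cdot y\in{\downarrow}y$ for all $z\in B\cap\mathbb T^m$. By Lemma 5(iii), one of these states lies in $\Gamma$. So the non-empty set $\Gamma\cap Z$ has no minimal element, a contradiction.

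Hence $\mathrm{freq}'\ge\eta/(pH)$ everywhere, by Lemma 4(iii). Theorem 2 gives a semialgebraic ranking function $f$ for $X'$. Then $(R_i\cap S,f)$ is a witness for $T_i$. □

PROOF OF THEOREM 1. The strata are finitely many, disjoint and invariant under $F$. So if all of them are tame, their witnesses combine piecewise to give (a).

Otherwise, let $S$ be a non-tame stratum of least orbit dimension $\kappa$, and let $U$ be its type. By Theorem 3, for every $D\ge1$ some $x\in S$ with $\tau(x)<pH_U(D)+p$ has no ordered witness of size at most $D$. By the first bound of Lemma 6, $H_U$ must be unbounded, so $\kappa\ge1$. Since $H_U(D)=O(D^\kappa)$, we obtain the lower bound $\Omega(N^{1/\kappa})$.

For the upper bound, terminating states of tame strata have witnesses of bounded size. Every other stratum, including $S$, has orbit dimension at least $\kappa$. There Lemma 6 gives witnesses of size $O(N^{1/\kappa})$ and of the stated form. □

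### 5.3 Examples and Limits

**Example 1.** The benchmark `sum` of [Asadi et al. 2020] has guard $i\le n$ and update $(s,i):=(s+i,i+1)$. With a single exit it is in case (a), with $f=\max(0,n-i+1)$.

Now split the exit according to whether $s$ lies in a fixed non-empty bounded interval. Starting from $i=1$ and $n\ge0$, the final value of $s$ is $s+\lfloor n\rfloor(\lfloor n\rfloor+1)/2$, so $R_1$ is not semialgebraic. All orbits lie on curves, hence $w(N)=\Theta(N)$. Particular inputs have small witnesses, but no template of sublinear size serves them all. □

**Example 2.** Consider the loop

$$\textbf{while } x^2+y^2=1\ \wedge\ x<c<1:\quad (x,y):=\Bigl(\tfrac{3x-4y}{5},\tfrac{4x+3y}{5}\Bigr),$$

where $c$ is a third variable that is never changed. The update is an irrational rotation, so every input terminates. On the circle, the exit frequency is $\arccos(c)/\pi$ for $|c|<1$, which tends to $0$ as $c\to1$. Hence no o-minimal ranking argument proves termination, and $w(N)=\Theta(N)$. □

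**Example 3.** Every exponent occurs. Let $F$ multiply $x_1,\dots,x_\kappa$ by the first $\kappa$ primes, and let the guard be $x_1,\dots,x_\kappa>0\wedge x_1\ne1$. A positive input terminates iff $x_1=2^{-n}$ for some $n\ge0$, so (a) fails. Every state in the guard has orbit dimension $\kappa$, so strata of lower orbit dimension are tame. Hence $w(N)=\Theta(N^{1/\kappa})$. □

**Remark 1.** Suppose that $q=1$, the coefficients are algebraic, and the loop terminates on all inputs. Then the case of Theorem 1 and the exponent are computable. Indeed, all strata of orbit dimension $j$ are tame iff the guard $X\cap\{x\mid\dim(G\cdot x)=j\}$ has a semialgebraic ranking function, and Theorem 2 decides this.

**Remark 2.** Without the termination assumption, telling (a) from (b) is at least as hard as the Skolem Problem. That problem asks whether $A^jv\in W$ for some $j\ge1$, given an invertible rational matrix $A$, a rational vector $v$ and a rational hyperplane $W$. Take $F(y,u)=(A^{-1}y,u+1)$ with the single exit

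$$T_1=\bigl(\{0\le u<1\}\setminus\{(v,0)\}\bigr)\ \cup\ \{u<0,\ y\in W\}.$$

Then $R_1$ is $\{u<1\}$ minus the points $(A^nv,-n)$, $n\ge0$, for which $A^jv\notin W$ for all $1\le j\le n$. If the answer is no, infinitely many isolated points are removed, so $R_1$ is not semialgebraic. If it is yes, finitely many are removed, and $(R_1,1-u)$ is a witness.

**Remark 3.** The dichotomy does not extend to sequences of loops, because a second loop can pad the running time. Run "**while** $1\le x<y$: $x:=2x$", then count down from $y$ to $0$ in another variable, and finally test $x=y$.

In a run of length $N$, the first loop makes $O(\log N)$ iterations, which can be listed. The second loop has a witness of constant size. Conversely, start from $(1,2^n)$. At the head of the first loop, the set of any witness meets the line through the input in the $x$-direction in exactly $n+1$ points, so its complexity is at least $n+1$. The worst-case size, summed over locations, is therefore $\Theta(\log N)$.

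## 6 RELATED WORKS

***Reachability Certificates.*** Our witnesses are those of [Asadi et al. 2020], extended to arbitrary semialgebraic descriptions. Danger invariants [David et al. 2016] are an earlier notion in the same spirit. Asadi et al. suggest lexicographic ranks as future work. For linearizable loops, Theorem 1 shows that such ranks improve the worst-case size over semialgebraic ranking functions by at most a constant factor.

***Invariants of Linear Loops.*** The closest methods are those of [Almagor et al. 2018], who decide whether a given orbit has an o-minimal invariant avoiding a semialgebraic set. We borrow their separation of rotation from scaling, systematized in [Karimov 2024], and the idea that a definable set containing an orbit must contain a much larger region. They treat one infinite orbit. We treat finite runs, with exact growth rates, uniformly over all inputs. That the terminating inputs of a linear loop need not form a semialgebraic set was shown in [Dai and Xia 2012].

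***Frequencies.*** Expressing the density of a sign condition as a measure on a torus, as in Lemma 4(iii), is due to [Bell and Gerhold 2007]. Kelmendi [2021] computes such densities for a given orbit. Our contribution here is the link between a uniform lower bound on them and ranking functions.

***Termination Analysis.*** Termination over the reals is decidable for affine loops with linear guards [Tiwari 2004], for triangular weakly non-linear loops [Frohn et al. 2020], and for linear constraint loops [Karimov et al. 2026]. Linear updates with polynomial guards are treated in [Xia and Zhang 2010], under an additional hypothesis. Theorem 2 decides a different property, as Example 2 shows. Template-free synthesis of polynomial ranking functions appears in [Zhu and Kincaid 2024], with completeness relative to a weak theory of arithmetic. Our completeness is over the real field and covers all o-minimal orders, for a narrower class of updates.

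***Degree Lower Bounds.*** Zhao et al. [2026] prove degree lower bounds for polynomial Lyapunov functions of particular continuous systems. Theorem 1 instead classifies every loop in its class, in terms of run length.

## 7 CONCLUSION

For linearizable loops over the reals, the worst-case dependence of reachability witnesses on run length takes one of two forms. Either a single witness describes the exact precondition of each exit, or some inputs need witnesses as large as an interpolation of their run. The existence of a semialgebraic ranking function is governed by the exit frequency, and it is decidable for algebraic coefficients.

We have not implemented the decision procedure or determined its complexity. Two further questions are whether a similar dichotomy holds for conjunctive polynomial templates alone, and what happens for integer variables.

## A PROOFS OF THE LEMMAS IN SECTION 3

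PROOF OF LEMMA 1. Let $A:V\to V$ be the linear map $v\mapsto v\circ F$, and let $\mu$ range over its non-zero complex eigenvalues. The numbers $\mu/|\mu|$ generate a subgroup of $\mathbb T$ with finite torsion subgroup. Choose $p\ge\dim V$ divisible by the order of that torsion subgroup. The numbers $(\mu/|\mu|)^p$ then generate a free abelian group, with a basis $\zeta_1,\dots,\zeta_m$. Let $\lambda_1,\dots,\lambda_s$ be a basis of the group generated by the $|\mu|^p$.

The numbers $\zeta^\alpha\lambda^\beta$ are non-zero and pairwise distinct. So the sequences $n^l(\zeta^\alpha\lambda^\beta)^n$, $n\ge1$, are linearly independent. This proves (i).

By the Jordan decomposition, and since $p\ge\dim V$, there are complex operators $C_{\mu,l}$ with

$$A^{pn}=\sum_{\mu,l}n^l\mu^{pn}C_{\mu,l}\qquad(n\ge1).$$

Write $\mu^p=\zeta^\alpha\lambda^\beta$, and replace $n^l\mu^{pn}$ by $z^\alpha\rho^\beta u^l$. This defines operators $A_g$ with $A_{a^n}=A^{pn}$. In a real basis, the imaginary parts of their entries are regular functions vanishing at all $a^n$. So $A_g$ is real.

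Define $g\cdot x$ by applying $A_g$ to the coordinate polynomials and evaluating at $x$. This gives (ii) and the first identity of (iii). Both sides of the second identity are regular in $g$ and agree at all $a^n$, so they are equal by (i). Both sides of the third are regular in each of $g$ and $h$, and they agree when both are positive powers of $a$. Two applications of (i) finish the proof of (iii). The same argument shows

$$v(g\cdot x)=(A_gv)(x)\qquad(v\in V).\tag{3}$$

For algebraic coefficients, $V$ is computed by adding iterates until the span stabilizes. The torsion subgroup and the two bases are computed from the multiplicative relations. □

PROOF OF LEMMA 2. (i) The sequences $n\mapsto v(a^n\cdot x)$, for $v\in V$, form a shift-invariant space. They all satisfy the recurrence given by the characteristic polynomial of $A^p$. The shift is a cyclic operator on the solution space of this recurrence, so it has only finitely many invariant subspaces. By Lemma 1(i), the subspace determines $V_x$. Hence there are finitely many types. Having a given type is a condition on ranks of matrices whose entries are polynomials in $x$, so it is semialgebraic.

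By (3), $v(g\cdot(h\cdot x))=(A_hv)(g\cdot x)$, so $V_{h\cdot x}\subseteq V_x$. Moreover, $V_{h\cdot x}$ is the translate of $V_x$ by $h$ and has the same dimension. So the two spaces are equal. Next, $v(g\cdot F(x))=(Av)(g\cdot x)$ gives $V_{F(x)}\subseteq V_x$. Therefore

$$V_x\supseteq V_{F(x)}\supseteq\dots\supseteq V_{F^p(x)}=V_{a\cdot x}=V_x,$$

and all these spaces are equal.

(ii) The domain generated by $U$ is generated by the $r$ coordinates of $g\cdot x$. It is the ring of polynomial functions on the semialgebraic set $G\cdot x$, so its transcendence degree is $\dim(G\cdot x)$. Apply Hilbert's theorem.

(iii) Translation by $a$ preserves $U^D$, which has dimension $H$. By the Cayley–Hamilton theorem, each sequence $(\varphi(a^n))_{n\ge1}$ with $\varphi\in U^D$ satisfies a monic recurrence of order $H$. If its first $H$ terms vanish, then all terms vanish, and $\varphi=0$ by Lemma 1(i). So the evaluation map is injective, and hence bijective. □

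PROOF OF LEMMA 3. Let $W^0$ be a member of the family and $\varepsilon>0$. For $1\le j\le n$, let $W^j$ be the set of $y$ such that the closed segment of length $\varepsilon$ from $y$ in the positive $j$-th coordinate direction lies in $W^{j-1}$.

These sets form definable families, with $\varepsilon$ as an extra parameter. So there is a bound $b$, independent of the member and of $\varepsilon$, on the number of components in which an axis-parallel line meets any $W^j$. In passing from $W^{j-1}$ to $W^j$, each component on a line in direction $j$ loses length at most $\varepsilon$. By Fubini's theorem,

$$\mathrm{vol}(W^n)\ge\mathrm{vol}(W^0)-nb\varepsilon.$$

Choose $\varepsilon\le1$ with $nb\varepsilon<v$. Then $W^n\neq\emptyset$ whenever $\mathrm{vol}(W^0)\ge v$, and any $y\in W^n$ satisfies $y+[0,\varepsilon]^n\subseteq W^0$. □

## B PROOF OF COROLLARY 1

A rankable set must be $\mathbf T$-inductive: each state of $Z_c\setminus\mathbf T$ has a successor in $Z_c$, or all its successors in $Z_c$ in the universal variant. This condition is first-order in $c$, so assume that it holds.

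***Reduction to loops.*** Fix a cycle with $b$ transitions, a base location $\ell$ on it, and its composed update $F$. Call a state of $Z_c\setminus\mathbf T$ on this cycle *stuck* if:

- in the existential variant, no transition leaving the cycle takes it into $Z_c$;
- in the universal variant, the transition along the cycle is enabled.

In both variants, the cycle transition is enabled at a stuck state, leads into $Z_c$, and must decrease any order that makes $Z_c$ rankable.

Let $X_c$ be the set of valuations $x$ such that $(\ell,x)$ and the next $b-1$ states along the cycle are stuck. These sets form a semialgebraic family. If $Z_c$ is rankable, then by transitivity the loop $(F,X_c)$ satisfies Theorem 2(ii).

***Construction of the rank.*** Conversely, suppose that the loop of each cycle has a semialgebraic ranking function $f$. As the first component of the rank, take the height of the state's component in the acyclic graph of strongly connected components. Every transition that is not on a cycle decreases it.

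The second component is $0$ at locations not on a cycle. For a state on a cycle, let $h$ be the number of consecutive stuck states along the cycle, starting with this one. If $h<b$, the second component is $h$. Otherwise the state reaches $\ell$ after $0\le j<b$ transitions, with some valuation $x$, and the second component is $b+j+bf(x)$. This function is semialgebraic and non-negative.

Consider the cycle transition from a stuck state.

- If $h\le b$, the new value is $h-1$ and the old value is at least $h$.
- If $h>b$ and $j>0$, then $j$ drops by one and $x$ is unchanged.
- If $h>b$ and $j=0$, then $x\in X_c$. The new value is $2b-1+bf(F(x))\le b+bf(x)-1$.

So the second component drops by at least one. In the existential variant, every other state of $Z_c\setminus\mathbf T$ has a transition into $Z_c$ that lowers the first component. In the universal variant, every other enabled transition from $Z_c\setminus\mathbf T$ lowers it. Hence $Z_c$ is rankable.

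***Computability.*** Thus an inductive $Z_c$ is rankable iff (2) holds for the loop of every cycle. In Section 4.1, choose the finite set of pairs $(\beta,l)$ once for the whole family $X_c$. Then (2) is a first-order formula in $c$, and quantifier elimination completes the proof. □
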